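\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\HH}{\mathbb{H}}

\begin{document}
\title{Collecting Coded Coupons through a Line of Relays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a file is coded over $n$ randomly scheduled disjoint generations of
$h$ packets, the receiver at the end of a single link is a coupon
collector. We ask what becomes of this collector when the packets cross
$L$ links and are recoded over $GF(q)$ at every relay. For Poisson
traffic with arbitrary link rates, we observe that decoding is governed
by the particle system known as $q$-TASEP, and we compare a coded link of
rate $a$ with a cascade of ideal links of rates $a,aq,aq^2,\dots$. The
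comparison yields two-sided bounds on the probability of decoding
failure. It also yields an explicit variational formula for the expected
decoding time, with relative error $\mathcal{O}((h+\log n)^{-1/2})$
uniformly in $n,h,L,q$ and the rates. For equal link rates, a growing
file is delivered at capacity if and only if $h/(L+\log n)\to\infty$. For
equal rates, a fixed field and $n\to\infty$, we also locate the
generation size below which the decoding time obeys the law of a
collector's {\em brotherhood} problem. In that problem the coupons are
hyperplanes, and the number of copies required is the number of hops.
\end{abstract}

\section{Introduction}

Random linear network coding lets a relay forward useful packets without
decoding them and without feedback. Since the cost of decoding grows
quickly with the number of packets that are mixed, practical systems
split a file of $N=nh$ packets into $n$ \emph{generations} of size $h$
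and mix packets only within a generation \cite{chou}. They also favor
small fields. Both economies cost throughput, and a designer would like
to know how the cost accumulates along a route.

Li, Soljanin and Spasojevi\'{c} \cite{lss} analyzed randomly scheduled
generations on a single link by means of the \emph{collector's
brotherhood} (double dixie cup) problem \cite{newmanshepp,renyi}, in
which each of $n$ coupons must be drawn $h$ times. Their later paper
\cite{lssj} gives the exact mean over $GF(q)$, again for one link.
Networks with intermediate nodes are mentioned in \cite{lss} but are left
outside its scope.

For a line of $L$ links, Maymounkov et al.\ \cite{chunked} bounded the
delay of these codes under adversarial schedules. The best results we
know of for random traffic are the upper bounds of Heidarzadeh and
Banihashemi \cite{hb}. For the binary field, arbitrary link rates and
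failure probability $\epsilon$, they show that
$h\gg L\log(NL/\epsilon)$ suffices to achieve capacity, with relative
overhead $\mathcal{O}\bigl((L\log(NL/\epsilon)/h)^{1/3}\bigr)$.
Dikaliotis et al.\ \cite{ddhe} modeled a single generation by queues in
tandem, which neglects the linear dependences caused by a small field.

In this work, we determine the decoding time on a line with Poisson
traffic, uniformly in all the parameters
(Theorems~\ref{thm:fail} and~\ref{thm:mean}). One consequence is that the
slowest link delivers on average at most
\begin{equation}\label{eq:closed}
n\Bigl(\sqrt h+\sqrt{\kappa L}+\sqrt{\kappa(1+\log n)}\Bigr)^2,
\qquad \kappa=\frac{q}{q-1},
\end{equation}
packets before the file is decoded. Thus the product $L\log(NL)$ is
replaced by the sum $L+\log n$, and the cube root by a square root. For
equal link rates, we prove that this order is the right one once
$L+\log n$ exceeds an absolute constant. For equal rates and a fixed
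field, we also find where a brotherhood problem with $L$ copies of each
coupon gives the limit law (Theorem~\ref{thm:law}).

The analysis starts from the observation that the ranks at the relays
evolve as the $q$-TASEP of Borodin and Corwin \cite{bc}, with parameter
$1/q$. We have not found this connection in the literature. The typical
fluctuations of that process are known \cite{fv}. However, the last of
$n$ generations is atypical, so we need tail estimates at every depth. We
obtain them by comparison with ordinary queues
(Theorem~\ref{thm:cascade}). The comparison follows the idea of matching
observables with those of a Schur measure, due to Borodin \cite{borodin}
and developed for related models in \cite{op,ims}.

Sec.~\ref{sec:model} describes the coding scheme and its rank process.
Sec.~\ref{sec:throughput} contains the results on throughput, and
Sec.~\ref{sec:conclusion} lists what remains open. The longer proofs are
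in the Appendix. Logarithms are natural. The letters $c$ and $C$ denote
positive absolute constants, which may change from line to line.

\section{Coding over Generations with Relays}\label{sec:model}

\subsection{Coding over Generations on a Line}

Node $0$ holds $n$ disjoint generations of $h$ packets over $GF(q)$.
Nodes $1,\dots,L-1$ are relays, and node $L$ is the receiver. Link $i$
delivers packets from node $i-1$ to node $i$ at the points of a Poisson
process of rate $a_i$, independently of the other links. Independent
erasures are absorbed in the rates. We normalize the capacity to
$\min_i a_i=1$.

\paragraph{Encoding and Recoding}
For each transmission, the sending node picks one of the $n$ generations
uniformly at random. It combines all the packets it holds from that
generation with independent uniform coefficients from $GF(q)$, and sends
the result with its coding vector. If it holds none, the result is zero.
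This is the scheme of \cite{chunked,hb}, and for $L=1$ it is that of
\cite{lss}.

\paragraph{Decoding}
A generation is decoded when its coding vectors at node $L$ span
$GF(q)^h$. Let $T$ be the time at which the last generation is decoded.
By Wald's identity, $E[T]$ is also the expected number of packets
delivered by a slowest link up to time $T$. For $L=1$ it is therefore the
quantity studied in \cite{lss}. Poisson splitting makes the generations
independent, so
\begin{equation}\label{eq:max}
T=n\max(D_1,\dots,D_n),
\end{equation}
where the $D_j$ are independent copies of $D$, the decoding time for
$n=1$.

\subsection{The Rank Process}\label{subsec:rank}

Given $\tau\in[0,1)$ and positive rates $b_1,\dots,b_K$, the
\emph{$\tau$-chain} is the Markov chain $R_1\ge\dots\ge R_K$, started
from zero, in which
\[
R_i\to R_i+1\quad\text{at rate}\quad b_i\bigl(1-\tau^{R_{i-1}-R_i}\bigr).
\]
Here $0^0=1$, and $R_0=\infty$ unless we say otherwise. This is the
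$q$-TASEP of \cite[Sec.~3.3.2]{bc} with parameter $\tau$ and step initial
condition. The $0$-chain counts departures from exponential servers in
tandem, and we call its links \emph{ideal}.

A packet sent by node $i-1$ is uniform in the subspace held by that node,
and this subspace contains the one held by node $i$. Hence, for $n=1$,
the ranks at the nodes form the $(1/q)$-chain with rates $a_i$ and
$R_0=h$.

The chain is \emph{monotone}. Attach a uniform mark in $(0,1)$ to every
point of a rate-$b_i$ Poisson process, and let $R_i$ jump there if the
mark exceeds $\tau^{R_{i-1}-R_i}$. Suppose that two chains driven by the
same marks satisfy $R'_0\le R_0$ at all times and $R'_i\le R_i$ initially
for all $i$. Then they stay ordered, because whenever $R_i'=R_i$ a jump
of $R_i'$ forces a jump of $R_i$.

\subsection{Collector's Problem and Relays}\label{subsec:coupon}

A generation is undecoded exactly when the receiver's subspace lies in
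one of the $(q^h-1)/(q-1)$ hyperplanes of $GF(q)^h$. The nodes leave a
given hyperplane one after another. Once node $i-1$ has left it, each
packet of that generation on link $i$ takes node $i$ out with probability
$1/\kappa=1-1/q$. With equal rates, a hyperplane thus behaves as a coupon
that must be drawn $L$ times. Hyperplanes of one generation are
dependent, and Theorem~\ref{thm:law} will tell us when the dependence
matters.

\section{Throughput of Coding over Generations with Relays}
\label{sec:throughput}

Let $R(t)=R_L(t)$ be the last coordinate of the $(1/q)$-chain with rates
$a_1,\dots,a_L$ and $R_0=\infty$. Let
\[
f(m)=1-\prod_{k=0}^{h-1}(1-q^{k-m}),\qquad m=0,1,\dots,
\]
be the probability that $m$ independent uniform vectors do not span
$GF(q)^h$. The factor $k=h-1$ and a union bound over hyperplanes give
\begin{equation}\label{eq:f}
\min\{1,q^{h-1-m}\}\le f(m)\le\min\{1,\kappa q^{h-1-m}\}
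\le\theta^{m-h}\qquad(1/q\le\theta\le1).
\end{equation}

\begin{lemma}\label{lem:rank}
For all $t\ge0$, $\Pr[D>t]=E[f(R(t))]$.
\end{lemma}
\begin{IEEEproof}
Regard each packet sent by the source as a new indeterminate. The nodes
then hold nested spaces of formal linear combinations, whose dimensions
form the $(1/q)$-chain with $R_0=\infty$. The true coding vectors arise
by substituting independent uniform vectors of $GF(q)^h$ for the
indeterminates. These vectors are independent of the traffic and of the
relays' coefficients. A basis of the receiver's formal space therefore
becomes a list of $R(t)$ independent uniform vectors.
\end{IEEEproof}

\subsection{Results on the Rank Process}

We write $(y;\tau)_k=\prod_{j=0}^{k-1}(1-y\tau^j)$ and recall Euler's
identity $\sum_{k\ge0}y^k/(\tau;\tau)_k=1/(y;\tau)_\infty$ for $|y|<1$.
The first estimate compares the chain with a stationary one, in the
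spirit of \cite{ejs}.

\begin{lemma}\label{lem:mgf}
For the $\tau$-chain with rates $b_i\ge1$, and for $0<w\le z<1$,
\[
E\bigl[(w/z)^{R_K(t)}\bigr]\le e^{-t(z-w)}
\prod_{i=1}^K\frac{(w/b_i;\tau)_\infty}{(z/b_i;\tau)_\infty}.
\]
\end{lemma}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

For estimates in the other direction, we replace every coded link by a
cascade of ideal links with geometrically increasing rates.

\begin{theorem}\label{thm:cascade}
Let $Y_M(t)$ be the last coordinate of the $0$-chain with the $LM$ rates
$a_iq^m$, where $1\le i\le L$ and $0\le m<M$, listed by increasing $m$.
Then the limit
\[
Q(t)=\lim_{M\to\infty}E\bigl[\min\{1,q^{h-1-Y_M(t)}\}\bigr]
\]
exists, and $\frac14Q(t)\le\Pr[D>t]\le8Q(t)$ for all $t\ge0$.
\end{theorem}
\begin{IEEEproof}
The theorem follows from the exact identity (\ref{eq:identity}), which is
proved in the Appendix.
\end{IEEEproof}

Large deviations for ideal links are known in proportional limits
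\cite{johansson,hm}. Our cascades are arbitrarily long and have unbounded
rates, so we need a bound whose constant depends on nothing.

\begin{lemma}\label{lem:ideal}
Let $Y(t)$ be the last coordinate of the $0$-chain with rates
$b_1,\dots,b_K$, where $\min_j b_j=1$. For $t>0$ and an integer
$1\le r\le K$, put
\[
G(\zeta)=t\zeta-r\log\zeta+\sum_{j=1}^K\log(1-\zeta/b_j),\qquad
J=\sup_{0<w\le z<1}[G(z)-G(w)].
\]
Then $\Pr[Y(t)<r]\ge c\,e^{-J}/(1+J)^2$.
\end{lemma}
\begin{IEEEproof}
We write a double contour integral as an average of a Green's function,
and bound it with the Schwarz--Pick lemma. The details are in the
Appendix.
\end{IEEEproof}

\subsection{Throughput}

For $0\le\zeta<1$ and $0<w\le z<1$, define
\[
\psi(\zeta)=-\sum_{i=1}^L\sum_{m\ge0}\log\Bigl(1-\frac{\zeta}{a_iq^m}\Bigr),
\qquad B(w,z)=h\log\frac zw+\psi(z)-\psi(w).
\]
With $\mathcal A=\{(w,z):0<z/q\le w<z<1\}$, set, for $t,x\ge0$,
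\begin{equation}\label{eq:var}
I(t)=\sup_{\mathcal A}\,[\,t(z-w)-B(w,z)\,],\qquad
t_*(x)=\inf_{\mathcal A}\frac{x+B(w,z)}{z-w}.
\end{equation}
The field enters twice, through the rates $a_iq^m$ and through the
constraint $w\ge z/q$. The function $I$ is nonnegative and continuous,
and $t_*$ is increasing and concave. Since $I(t)\le x$ if and only if
$t\le t_*(x)$, we have $I(t_*(x))=x$.

\begin{theorem}\label{thm:fail}
For all $h,L,q$, all link rates with $\min_i a_i=1$, and all $t>0$, the
probability that a single generation is undecoded satisfies
\[
\frac{c\,e^{-I(t)}}{(1+I(t))^3}\le\Pr[D>t]\le e^{-I(t)}.
\]
\end{theorem}
\begin{IEEEproof}
Put $\Phi(\zeta)=\zeta(t-\psi'(\zeta))$. For $0<w\le z<1$,
Lemma~\ref{lem:mgf} reads
\begin{equation}\label{eq:chernoff}
E\bigl[(w/z)^{R(t)-h}\bigr]\le e^{-t(z-w)+B(w,z)}
=\exp\Bigl(-\int_w^z(\Phi(\zeta)-h)\frac{d\zeta}{\zeta}\Bigr).
\end{equation}
Together with (\ref{eq:f}) and Lemma~\ref{lem:rank}, this proves the
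upper bound.

The function $\Phi$ is strictly concave, with $\Phi(0)=0$ and
$\Phi(1-)=-\infty$. For real $\rho\ge h$, let
\[
J(\rho)=\sup_{0<w\le z<1}\int_w^z(\Phi(\zeta)-\rho)\frac{d\zeta}{\zeta}.
\]
This is the integral over the interval $\{\Phi>\rho\}$, which may be
empty. For an integer $r\ge h$, the expectation in
Theorem~\ref{thm:cascade} is at least $q^{h-r}\Pr[Y_M(t)<r]$. Apply
Lemma~\ref{lem:ideal} to $Y_M$. Its exponent tends to $J(r)$ as
$M\to\infty$, because the sum of the terms of $\psi$ with $m\ge M$ tends
to zero uniformly on $[0,1]$. Hence
\begin{equation}\label{eq:r}
\Pr[D>t]\ge c\,q^{h-r}e^{-J(r)}(1+J(r))^{-2}.
\end{equation}

If $\{\Phi>h\}$ is empty, or if its endpoints have ratio at most $q$,
then $J(h)\le I(t)$ and we take $r=h$. Otherwise, the interval
$\{\Phi>\rho\}$ shrinks continuously to a point as $\rho$ increases, so
it has the form $(w,qw)$ for some $\rho>h$. Testing (\ref{eq:var}) with
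this pair gives
\[
I(t)\ge J(\rho)+(\rho-h)\log q .
\]
Taking $r=\lceil\rho\rceil$ in (\ref{eq:r}), we get
$\Pr[D>t]\ge c\,q^{-1}e^{-I(t)}(1+I(t))^{-2}$. Finally, $t-\psi'$ is
concave and equals $\rho/\zeta$ at both ends of $(w,qw)$. Bounding it
below by its chord yields
\[
I(t)\ge J(\rho)\ge\rho\Bigl(\frac{q-q^{-1}}2-\log q\Bigr)\ge\frac q{40}.
\]
So $q^{-1}\ge1/(40I(t))$, and the lower bound follows.
\end{IEEEproof}

We now pass from one generation to the whole file.

\begin{theorem}\label{thm:mean}
Let $t_n=t_*(1+\log n)$. For all $n,h,L,q$ and all link rates with
$\min_i a_i=1$,
\begin{equation}\label{eq:mean}
t_n-C\sqrt{t_n}\le \frac{E[T]}{n}\le t_n,
\qquad\text{and}\qquad t_n\ge h+\log n.
\end{equation}
Moreover, for $n\ge C$, with probability at least $1-C/\log n$,
\begin{equation}\label{eq:window}
t_*(\log n-4\log\log n)\le T/n\le t_*(\log n+\log\log n).
\end{equation}
\end{theorem}
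\begin{IEEEproof}
We first estimate $t_*$. We have $B(w,z)=\int_w^z g$, where
$g(\zeta)=h/\zeta+\psi'(\zeta)$. Thus $t_*(0)=\min g=g(\zeta_0)$ for some
$\zeta_0\in(0,1)$. For $0<\epsilon<1$, the pair
$w=(1-\epsilon)\zeta_0+\epsilon/q$, $z=(1-\epsilon)\zeta_0+\epsilon$ lies
in $\mathcal A$. On $[w,z]$ we have $\zeta\ge(1-\epsilon)\zeta_0$, and
$b-\zeta\ge(1-\epsilon)(b-\zeta_0)$ for every $b\ge1$. Therefore
$t_*(x)\le\kappa x/\epsilon+t_*(0)/(1-\epsilon)$. Optimizing $\epsilon$
and using $\psi'(\zeta)\le\kappa L/(1-\zeta)$, we obtain
\begin{equation}\label{eq:sqrt}
\sqrt{t_*(x)}\le\sqrt{t_*(0)}+\sqrt{\kappa x},\qquad
\sqrt{t_*(0)}\le\sqrt h+\sqrt{\kappa L}.
\end{equation}
In the other direction, put $\delta=1-w/z$, so that $z-w\le\delta<1$ and
$B(w,z)\ge h(\delta+\delta^2/2)$. This gives
\begin{equation}\label{eq:tlow}
t_*(x)\ge h+\max\{x,\sqrt{2hx}\},
\end{equation}
and in particular $t_n\ge h+\log n$.

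For each pair in $\mathcal A$, Theorem~\ref{thm:fail} and (\ref{eq:max})
give $\Pr[T/n>t]\le\min\{1,ne^{B(w,z)-t(z-w)}\}$. Integration over $t$
proves $E[T]/n\le t_n$. They also give
\begin{equation}\label{eq:quant}
\Pr[T/n>t_*(x)]\le ne^{-x},\qquad
\Pr[T/n\le t_*(x)]\le\exp\Bigl(-\frac{c\,ne^{-x}}{(1+x)^3}\Bigr),
\end{equation}
which proves (\ref{eq:window}).

For the lower bound on the mean, we bound the variance by an argument of
Aldous \cite{aldous}. The variable $T/n$ is the absorption time of $n$
independent $(1/q)$-chains with $R_0=h$. Let $V$ be the expected
remaining time, as a function of their joint state. By monotonicity, each
possible transition $e$ lowers $V$ by some $\delta_e\ge0$. In each
unabsorbed state the transition rates $\lambda_e$ satisfy
$\sum_e\lambda_e\delta_e=1$ and $\lambda_e\ge1/2$. Hence $\delta_e\le2$
and $\sum_e\lambda_e\delta_e^2\le2$. Elapsed time plus $V$, stopped at
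absorption, is a martingale running from $E[T]/n$ to $T/n$. Its
predictable quadratic variation grows at rate at most $2$, so
\[
\operatorname{Var}[T/n]\le2E[T]/n\le2t_n .
\]
Let $x_1=1+\log n$ and $x_0=\max\{0,\log n-3\log x_1\}$. By
(\ref{eq:quant}), $\Pr[T/n>t_*(x_0)]\ge c$. Chebyshev's inequality now
gives $E[T]/n\ge t_*(x_0)-C\sqrt{t_n}$. By concavity and (\ref{eq:sqrt}),
\[
t_n-t_*(x_0)\le\frac{x_1-x_0}{x_1}\bigl(t_n-t_*(0)\bigr)
\le\frac{1+3\log x_1}{x_1}\cdot2\sqrt{\kappa x_1t_n}\le C\sqrt{t_n},
\]
which completes the proof.
\end{IEEEproof}

\begin{corollary}\label{cor:overhead}
For all link rates with $\min_i a_i=1$, $E[T]$ is at most
(\ref{eq:closed}). Suppose now that all the rates equal $1$, and let
$s=(L+\log n)/h$. If $L+\log n\ge C$, then for every $q$,
\[
c\,(\sqrt s+s)\le\frac{E[T]}{N}-1\le C\,(\sqrt s+s).
\]
Consequently, for equal rates and $N\to\infty$, $E[T]/N\to1$ if and only
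if $h/(L+\log n)\to\infty$.
\end{corollary}
\begin{IEEEproof}
The upper bounds follow from (\ref{eq:mean}) and (\ref{eq:sqrt}). With
equal rates, $\psi'(\zeta)\ge L/(1-\zeta)$, so
$t_n\ge(\sqrt h+\sqrt L)^2$. Combined with (\ref{eq:tlow}), this gives
$t_n-h\ge h(\sqrt s+s)/3$. By (\ref{eq:sqrt}),
$\sqrt{t_n}\le Ch(\sqrt s+s)/\sqrt{L+\log n}$, so the error in
(\ref{eq:mean}) is absorbed when $L+\log n$ is large. For the last claim,
note that $L+\log n\to\infty$ along any sequence on which $nh\to\infty$
and $s$ stays away from zero.
\end{IEEEproof}

\begin{remark}
With equal rates, $h+L\to\infty$ and $\log n=o(h+L)$, we get from
(\ref{eq:mean}) and (\ref{eq:sqrt}) that
\[
E[T]\sim n\min_{0<\zeta<1}\Bigl[\frac h\zeta+
L\sum_{m\ge0}\frac1{q^m-\zeta}\Bigr].
\]
For $n=1$ this corresponds to the law of large numbers for $q$-TASEP
\cite{fv}. When $h=L$, the right side is about $5.21N$ for $q=2$ and
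tends to $4N$ as $q\to\infty$. On a long line, a small field thus costs a
constant fraction of the throughput even though the generations are
large.
\end{remark}

\begin{remark}
With a precode \cite{chunked}, only a fraction $1-\delta$ of the
generations has to be decoded. By Theorem~\ref{thm:fail} and
(\ref{eq:sqrt}), the expected undecoded fraction is at most $\delta$ at
time $n(\sqrt h+\sqrt{\kappa L}+\sqrt{\kappa\log(1/\delta)})^2$.
\end{remark}

\subsection{Return of the Collector's Brotherhood}

Let all the rates equal $1$. As in \cite{lss}, write
$S_L(u)=\sum_{k<L}u^k/k!$. The file has $n'=n(q^h-1)/(q-1)$ hyperplanes
in all. If the coupons of Sec.~\ref{subsec:coupon} were independent, the
decoding time would be a variable $T'$ with
\[
\Pr[T'\le\kappa nu]=\bigl(1-S_L(u)e^{-u}\bigr)^{n'}.
\]
This is the continuous-time brotherhood problem for $L$ complete sets of
$n'$ coupons. For $y>1$, define
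\[
\beta(y)=\frac{(y-1)^2}{y}\sum_{m\ge1}\frac{1-q^{-m}}{q^m-1+1/y}.
\]

\begin{theorem}\label{thm:law}
Let all the rates equal $1$, fix $q$, and let $n\to\infty$, with $h$ and
$L$ arbitrary functions of $n$. Let $y_n>1$ solve
$L(y_n-1-\log y_n)=\log n'$. Then
\[
\sup_t\bigl|\Pr[T\le t]-\Pr[T'\le t]\bigr|\longrightarrow
\begin{cases}
0&\text{if }\limsup h/(L\beta(y_n))<1,\\
1&\text{if }\liminf h/(L\beta(y_n))>1.
\end{cases}
\]
\end{theorem}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

If $L=o(\log n)$, then $y_n\to\infty$ and
$L\beta(y_n)\sim(\log n')/(q-1)$. The transition is then at
\[
h\sim\frac{\log n}{q-1-\log q},
\]
which is about $3.26\log n$ for the binary field.

\begin{corollary}\label{cor:gumbel}
Let all the rates equal $1$, and fix $h$, $L$ and $q$. As $n\to\infty$,
\[
\frac{T}{\kappa n}-\log n-(L-1)\log\log n-\log\frac{q^h-1}{(q-1)(L-1)!}
\]
converges in law to the distribution $\exp(-e^{-x})$, and its mean tends
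to Euler's constant.
\end{corollary}
\begin{IEEEproof}
The first case of Theorem~\ref{thm:law} applies, and
$S_L(u)\sim u^{L-1}/(L-1)!$ gives the limit law. By
Sec.~\ref{subsec:coupon},
$S_L(u)e^{-u}\le\Pr[D>\kappa u]\le q^hS_L(u)e^{-u}$. Since
$S_L(u+x)\le S_L(u)S_L(x)$ for $u,x\ge0$, both tails of the centered
variable decay exponentially, uniformly for large $n$. Hence the means
converge.
\end{IEEEproof}

In the classical problem, the coefficient of $n\log\log n$ is $h-1$. Over
a fixed field this role passes to the number of hops, and $h$ affects
only the term of order $n$. For $L=1$, the factor $\kappa$ is already
implicit in the upper bound of \cite[Theorem~8]{lssj}.

\section{Conclusion And Future Work}\label{sec:conclusion}

For Poisson traffic on a line, the losses due to random scheduling,
relaying and a finite field are described together by the formula
(\ref{eq:var}). With equal link rates, the generation size needed to
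approach capacity is governed by the sum $L+\log n$. Over a fixed field
and below an explicit generation size, the receiver is asymptotically a
collector of $L$ copies of every hyperplane.

Three questions remain open. Above the threshold of
Theorem~\ref{thm:law}, we locate $T$ within the window (\ref{eq:window})
but do not identify its limit law. Our proofs do not cover slotted
transmissions, which are included in the upper bounds of \cite{hb}.
Finally, when a node has several incoming links the subspaces are no
longer nested, and we know of no counterpart to
Theorem~\ref{thm:cascade}.

\appendix
\subsection*{Proof of Lemma~\ref{lem:mgf}}

Consider a second chain $R'$, driven by the same marks, in which $R_0'$
is an independent Poisson process of rate $z$. Start it from
$R_i'(0)=-(\eta_1+\dots+\eta_i)$, where the $\eta_i$ are independent of
each other and of everything else, and
\[
\Pr[\eta_i=k]=(z/b_i;\tau)_\infty\frac{(z/b_i)^k}{(\tau;\tau)_k}.
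\]
The gaps $R'_{i-1}-R'_i$ are queues in tandem. Queue $i$ serves at rate
$b_i(1-\tau^k)$ when it holds $k$ customers, and $\eta_i$ has its
stationary law under Poisson arrivals of rate $z$. A stationary
birth-and-death queue with Poisson arrivals has Poisson departures of the
same rate (Burke's theorem, \cite[Ch.~2]{kelly}). Applying this to each
queue in turn shows that $R_K'(t)+\sum_i\eta_i$ is Poisson with mean
$zt$.

By monotonicity, $R'_K(t)\le R_K(t)$. Also, $R_K(t)$ is independent of
the $\eta_i$. With $\theta=w/z\le1$, we conclude that
\[
e^{-t(z-w)}\ge E\bigl[\theta^{R_K(t)}\bigr]\prod_iE[\theta^{\eta_i}]
=E\bigl[\theta^{R_K(t)}\bigr]
\prod_i\frac{(z/b_i;\tau)_\infty}{(w/b_i;\tau)_\infty}.
\]

\subsection*{Proof of Theorem~\ref{thm:cascade}}

We use two known facts about the Macdonald polynomials
$P_\lambda(x_1,\dots,x_K)$ with parameters $(\tau,0)$. They are indexed
by partitions $\lambda_1\ge\dots\ge\lambda_K\ge0$, and for $\tau=0$ they
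are the Schur polynomials.

\emph{Fact 1} (\cite[Sec.~3.3]{bc}; for $\tau=0$ see also
\cite{oconnell}). Expand
$e^{t(x_1+\dots+x_K)}=\sum_\lambda c_\lambda(t)P_\lambda(x)$. The weights
$e^{-t\sum_jb_j}c_\lambda(t)P_\lambda(b)$ form a probability
distribution. Under it, $\lambda_K$ has the law of $R_K(t)$ in the
$\tau$-chain with rates $b$.

\emph{Fact 2} (Noumi's operator, \cite[Prop.~4.10]{bcgs}, with the second
Macdonald parameter set to zero). For $k\ge0$, with the sum taken over
$\nu\in\mathbb Z_{\ge0}^K$ of total $|\nu|=k$,
\[
\sum_{|\nu|=k}C_\nu(x)P_\lambda(\tau^{\nu_1}x_1,\dots,\tau^{\nu_K}x_K)
=\frac{\tau^{k\lambda_K}}{(\tau;\tau)_k}P_\lambda(x),
\]
where
\[
C_\nu(x)=\prod_{i<j}\frac{\tau^{\nu_i}x_i-\tau^{\nu_j}x_j}{x_i-x_j}
\prod_{i,j}\frac1{(\tau x_i/x_j;\tau)_{\nu_i}}.
\]

From now on let $\tau=1/q$. Allow any positive rates $a_i$, and assume
for the moment that no ratio $a_i/a_j$ with $i\ne j$ is an integer power
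of $q$. Fix $k$ and define a polynomial of degree at most $kL$ by
\[
p(y)=\sum_{\nu\in\mathbb Z_{\ge0}^L,\ |\nu|=k}C_\nu(a)\,
e^{-t\sum_ia_i(1-\tau^{\nu_i})}\prod_{i,j}(ya_i/a_j;\tau)_{\nu_i}.
\]
Applying Fact 2 to the expansion in Fact 1, with $K=L$, gives
\begin{equation}\label{eq:p0}
p(0)=E\bigl[\tau^{kR(t)}\bigr]/(\tau;\tau)_k .
\end{equation}

Next let $K=LM$, and let $\lambda$ have the Schur distribution of Fact 1
with the rates $b=(a_iq^m)$. Put $\ell_j=\lambda_{K-j}+j$ for $0\le j<K$.
Then $\ell_0$ has the law of $Y_M(t)$, and $\ell_j\ge\ell_0+j$. Let $H_k$
be the complete homogeneous symmetric polynomial of degree $k$. We claim
that
\begin{equation}\label{eq:pM}
p(\tau^M)=E\bigl[H_k(\tau^{\ell_0},\dots,\tau^{\ell_{K-1}})\bigr].
\end{equation}
The proof uses specialization to geometric progressions, a device
familiar from multiple hypergeometric series \cite{kn}.

Let $\Delta$ be the Vandermonde product, let
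$\Psi(x)=\Delta(x)e^{t\sum_jx_j}$, and let $\mathsf T_j$ be the operator
that replaces $x_j$ by $\tau x_j$. The product of $\Delta$ and a Schur
polynomial is $\pm\det[x_i^{\ell_j}]$. This is an eigenfunction of
$H_k(\mathsf T)=H_k(\mathsf T_1,\dots,\mathsf T_K)$, with eigenvalue
$H_k(\tau^{\ell_0},\dots,\tau^{\ell_{K-1}})$. The right side of
(\ref{eq:pM}) therefore equals $(H_k(\mathsf T)\Psi)(b)/\Psi(b)$.

Group the variables into $L$ blocks $(a_i,a_iq,\dots,a_iq^{M-1})$. A term
of $(H_k(\mathsf T)\Psi)(b)$ replaces block $i$ by
$(a_iq^{e_0},\dots,a_iq^{e_{M-1}})$, with integers $e_m\le m$. Write
$\nu_i=\sum_m(m-e_m)$, so that $|\nu|=k$. If $e_m<m$ for some $m\ge1$,
take the largest such $m$ and exchange $e_{m-1}$ and $e_m$. Both are at
most $m-1$. The exchange thus preserves the constraints, the value of
$\nu_i$ and the choice of $m$, and it changes the sign of $\Psi$. Hence
these terms cancel in pairs or vanish.

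After doing this in each block, we are left with one term for each $\nu$.
In it, $a_i$ is replaced by $\tau^{\nu_i}a_i$ and the other variables are
unchanged. Its ratio to $\Psi(b)$ is
\[
e^{-t\sum_ia_i(1-\tau^{\nu_i})}
\prod_{i<j}\frac{\tau^{\nu_i}a_i-\tau^{\nu_j}a_j}{a_i-a_j}
\prod_{i,j}\prod_{m=1}^{M-1}
\frac{1-\tau^{m+\nu_i}a_i/a_j}{1-\tau^{m}a_i/a_j}.
\]
The innermost product telescopes to
$(\tau^Ma_i/a_j;\tau)_{\nu_i}/(\tau a_i/a_j;\tau)_{\nu_i}$, which proves
(\ref{eq:pM}).

The right sides of (\ref{eq:p0}) and (\ref{eq:pM}) are continuous in the
rates. Interpolation at $\tau,\dots,\tau^{kL+1}$ then shows that the
coefficients of $p$ extend continuously to all positive rates. Both
identities persist, and we may drop the assumption on the ratios
$a_i/a_j$.

As $M\to\infty$, $p(\tau^M)\to p(0)$. Since $\ell_j\ge j$, we also have
$0\le p(\tau^M)\le H_k(1,\tau,\tau^2,\dots)=1/(\tau;\tau)_k$. Multiply by
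$(-\xi)^k$ and sum over $k$. For $|\xi|<1$, dominated convergence gives
\begin{equation}\label{eq:identity}
E\Bigl[\prod_{j\ge0}\frac1{1+\xi\tau^{R(t)+j}}\Bigr]
=\lim_{M\to\infty}E\Bigl[\prod_{j=0}^{LM-1}\frac1{1+\xi\tau^{\ell_j}}\Bigr].
\end{equation}
All the expectations are analytic and bounded by $1$ on $\re\xi>0$. By
Vitali's theorem, (\ref{eq:identity}) holds for every $\xi>0$.

If $0\le y_j\le y_0\tau^j$ for all $j$, then, because $\tau\le1/2$,
\[
\tfrac12\min\{1,y_0\}\le1-\prod_j(1+y_j)^{-1}\le2\min\{1,y_0\}.
\]
The limit $Q(t)$ exists because $Y_{M+1}(t)\le Y_M(t)$. Taking
$\xi=q^{h-1}$ in (\ref{eq:identity}), we see that
$E[\min\{1,q^{h-1-R(t)}\}]$ lies between $Q(t)/4$ and $4Q(t)$. By
(\ref{eq:f}) and Lemma~\ref{lem:rank}, $\Pr[D>t]$ lies between this
expectation and twice its value. This proves the theorem.

\subsection*{Proof of Lemma~\ref{lem:ideal}}

As a function of $t$, the exponent $J$ is continuous, nondecreasing and
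unbounded, while $\Pr[Y(t)<r]$ is nonincreasing. It is therefore enough
to treat $J\ge J_0$, where $J_0$ is a large absolute constant.

On $(0,1)$, $G'$ is strictly concave and tends to $-\infty$ at both ends.
Since $J>0$, it has two simple zeros $w_0<z_0$ there, and
$J=G(z_0)-G(w_0)$. It has another zero between any two consecutive
distinct values of the $b_j$. These account for the full degree of its
numerator, so $G'$ does not vanish in the upper half-plane $\HH$. We use
principal logarithms on $\HH$, and subtract a constant from $G$ so that
$G(w_0)=0$ and $G(z_0)=J$.

\emph{Step 1: a point process.} Take a $K\times r$ array of independent
exponential weights, of rate $b_j$ in row $j$. Call a subset of an
up-right path a chain. Define $\mu_1\ge\dots\ge\mu_r$ by letting
$\mu_1+\dots+\mu_k$ be the largest total weight of $k$ disjoint chains.
By Greene's theorem, $\mu$ is the Robinson--Schensted--Knuth shape of the
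array; see \cite[Sec.~4]{dw}. The time of the $r$th departure from the
servers in tandem is $\mu_1$. Thus $\Pr[Y(t)<r]=\Pr[X\ge1]$, where
$X=\#\{k:\mu_k>t\}$.

By \cite[Theorem~3]{bp}, the points $\mu_k$ have intensity
\[
\frac1{(2\pi\mathrm i)^2}\oint\!\!\oint\frac{e^{u(w-z)}}{w-z}
\Bigl(\frac zw\Bigr)^r\prod_j\frac{w-b_j}{z-b_j}\,dw\,dz
\]
at $u>0$. The contours are positively oriented and lie outside each
other, with $w$ around $0$ and $z$ around the $b_j$. Choosing them with
$\re w<\re z$ and integrating over $u>t$, we get
\begin{equation}\label{eq:EX}
E[X]=\frac1{4\pi^2}\oint\!\!\oint\frac{e^{G(w)-G(z)}}{(z-w)^2}\,dw\,dz .
\end{equation}

\emph{Step 2: several points are unlikely.} The sum $\mu_1+\dots+\mu_k$
is stochastically dominated by a sum of $k$ independent copies of
$\mu_1$. We recall the splitting argument of van den Berg and Kesten
\cite{bk}. Split the sites one at a time. At a split site, each of the
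$k$ chains has its own independent copy of the weight, and disjointness
is no longer required. Given all weights other than the weight $W$ at the
next site, the optimum has the form $\max(A_0,A_1+W)$. After that site is
split, the optimum is at least $\max(A_0,A_1+W')$, where $W'$ is the copy
belonging to the chain that uses the site in a configuration attaining
$A_1$. The two expressions have the same conditional law. Once all sites
are split, the $k$ chains are optimized independently.

Lemma~\ref{lem:mgf} with $\tau=0$ gives, for $u\ge0$,
\[
\Pr[\mu_1>u]\le E\bigl[(w_0/z_0)^{Y(u)-r}\bigr]\le e^{-J-(z_0-w_0)(u-t)}.
\]
So $J+(z_0-w_0)(\mu_1-t)$ is dominated by a standard exponential
variable. Let $\Gamma_k$ be a sum of $k$ independent such variables. By
the Chernoff bound,
\begin{equation}\label{eq:many}
\Pr[X\ge k]\le\Pr[\mu_1+\dots+\mu_k>kt]\le\Pr[\Gamma_k>kJ]
\le(Je^{1-J})^k .
\end{equation}

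\emph{Step 3: inverting $G$.} Let
\[
U=\{\omega:\im\omega>-\pi\}\setminus
\{\omega:0\le\re\omega\le J,\ \im\omega\le0\}.
\]
We construct a holomorphic map $\phi:U\to\HH$ with
$G(\phi(\omega))=\omega$. Start with the branch of the inverse that maps
points just above $(0,J)$ to points just above $(w_0,z_0)$. There are no
critical points in $\HH$, and $|G|\to\infty$ at $0$, at the $b_j$ and at
infinity. Continuation along a path can therefore fail only if $\phi$
accumulates at a real point $\xi$ where $G$ is finite. The boundary
values satisfy $\im G(\xi)=0$ on $(0,1)$ and $\im G(\xi)\le-\pi$
elsewhere. Hence $\phi$ continues along every path in $\HH$, and is
single-valued there by the monodromy theorem.

Now continue $\phi$ down the vertical lines with $\re\omega\notin[0,J]$.
A failure at height zero would need $\xi\in(0,1)\setminus[w_0,z_0]$. At
such a point $G'(\xi)<0$, so $\im G<0$ at all nearby points of $\HH$.
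This is impossible, because we arrive with $\im G>0$. At heights in
$(-\pi,0)$ there are no boundary values at all. This defines $\phi$ on
$U$.

For $u,v>0$, put $w(u)=\phi(-u)$ and $z(v)=\phi(J+v)$. These are disjoint
simple curves in $\HH$ on which $\im G=0$. They start at $w_0$ and $z_0$,
as one sees from the quadratic behavior of $G$ at these points. For
$\zeta\in\HH$,
\[
\im G(\zeta)=t\im\zeta-r\arg\zeta-\sum_j|\arg(1-\zeta/b_j)| .
\]
Since an angle is at least its sine, this is negative within distance
$1/t$ of $0$ or of any $b_j$. It is positive for $\im\zeta>(r+K)\pi/t$.
Hence both curves go to infinity inside a horizontal strip, with
$\re w(u)\to-\infty$ and $\re z(v)\to+\infty$. Along them,
$\phi'\to1/t$.

\emph{Step 4: a positive formula for $E[X]$.} Together with their mirror
images, the two curves bound disjoint regions. One contains
$(-\infty,w_0)$, and the other contains $(z_0,\infty)$. The factors
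$e^{G(w)}$ and $e^{-G(z)}$ decay exponentially in the respective regions,
so we may move the contours of (\ref{eq:EX}) to the boundaries. The
$w$-contour passes upward through $w_0$, and the $z$-contour passes
downward through $z_0$.

At the points with parameters $u'$ and $v'$, the numerator of the
integrand is
$e^{-J}\int_{u'}^\infty\int_{v'}^\infty e^{-u-v}\,dv\,du$. Integration
along the contours gives
\[
\int_{\overline{w(u)}}^{w(u)}\int_{\overline{z(v)}}^{z(v)}
\frac{dz\,dw}{(z-w)^2}
=\log\frac{|z(v)-w(u)|^2}{|z(v)-\overline{w(u)}|^2}.
\]
The logarithm is the real one, because the left side is continuous in
$(u,v)$ and vanishes at the origin. Fubini's theorem now yields
\begin{equation}\label{eq:green}
E[X]=\frac{e^{-J}}{2\pi^2}\int_0^\infty\!\!\int_0^\infty e^{-u-v}
\log\left|\frac{z(v)-\overline{w(u)}}{z(v)-w(u)}\right|du\,dv .
\end{equation}
The logarithm in (\ref{eq:green}) equals $\log\coth(d/2)\ge2e^{-d}$,
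where $d$ is the distance from $w(u)$ to $z(v)$ in the hyperbolic metric
$|d\zeta|/\im\zeta$.

Let $u,v\in[1,2]$. Each point of the vertical segments from $-u$ to
$-u+\mathrm i$ and from $J+v$ to $J+v+\mathrm i$ is the center of an open
unit disc contained in $U$. By the Schwarz--Pick lemma, the image of each
segment under $\phi$ has hyperbolic length at most $2$. By the same
lemma, $\phi:\HH\to\HH$ does not increase distances. The distance from
$-u+\mathrm i$ to $J+v+\mathrm i$ is
$2\operatorname{arsinh}((J+u+v)/2)\le2\log(J+5)$. Hence
$d\le4+2\log(J+5)$, and (\ref{eq:green}) gives
$E[X]\ge c\,e^{-J}/(1+J)^2$.

Finally, by (\ref{eq:many}),
\[
\Pr[X\ge1]=E[X]-\sum_{k\ge2}\Pr[X\ge k]
\ge\frac{c\,e^{-J}}{(1+J)^2}-CJ^2e^{-2J}.
\]
This proves the lemma when $J_0$ is large enough.

\subsection*{Proof of Theorem~\ref{thm:law}}

Fix $\Lambda>0$, and let $u$ solve $n'S_L(u)e^{-u}=\Lambda$. Put
$t=\kappa u$, so that $\Pr[T'\le nt]\to e^{-\Lambda}$. Let $y=u/L$ and
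$A=L(y-1-\log y)$. We have $S_L(u)e^{-u}=\Pr[\Gamma_L>u]$ and
$\Pr[\Gamma_L>L]\ge c$, so $y>1$ for large $n$. A change of variables
gives
\[
\Pr[\Gamma_L>u]=e^{-A}E\bigl[e^{-(y-1)(\Gamma_L-L)};\ \Gamma_L>L\bigr].
\]
The density of $\Gamma_L$ is at least $c/\sqrt L$ on $[L,L+\sqrt L]$, and
$(y-1)\sqrt L\le C(1+A)$. The last expectation thus lies between
$c/(1+A)$ and $1$, and consequently $A\sim\log n'$.

The function $y-1-\log y$ is convex and vanishes at $1$, so
$A\sim\log n'$ implies $y-1\sim y_n-1$. Hence $\rho=L\beta(y)$ satisfies
$\rho\sim L\beta(y_n)$. The first term of $\beta$, together with
$y-1-\log y\le(y-1)^2/y$, shows that $\rho\ge A/(2q)$.

Take $z=1-1/y$ and $w=z/q$. The difference $\psi(z)-\psi(w)$ telescopes
to $L\log y$. Therefore
\[
t(z-w)-B(w,z)=A-h\log q=\log n+o(A).
\]
Writing $t=L\sum_{m\ge0}q^{-m}/(1-z)$, we also find
\[
\Phi(z)=Lz\sum_{m\ge0}\Bigl(\frac{q^{-m}}{1-z}-\frac1{q^m-z}\Bigr)=\rho,
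\qquad \Phi(z)-\Phi(w)=uz-\frac{Lz}{1-z}=0.
\]
The function $\Phi(\zeta)/\zeta$ is decreasing and equals $\rho/w$ at
$w$. For $1/2\le\sigma\le3/2$, it follows that
\[
\int_{\sigma w}^w(\Phi(\zeta)-h)\frac{d\zeta}\zeta
\ge\rho(1-\sigma)+h\log\sigma .
\]

In the first case of the theorem, fix $\sigma\in[1/2,1)$ such that
$h\le\sigma\rho$ for large $n$. In the second case, fix
$\sigma\in(1,3/2]$ such that $h\ge\sigma\rho$ for large $n$. In either
case, (\ref{eq:chernoff}) for the pair $(\sigma w,z)$ gives
\begin{equation}\label{eq:small}
nE\bigl[(\sigma/q)^{R(t)-h}\bigr]\le
\exp\bigl(o(A)-\rho(\sigma\log\sigma-\sigma+1)\bigr)\longrightarrow0 .
\end{equation}

In the first case, the Bonferroni inequalities for the hyperplanes give
\[
0\le\frac{q^h-1}{q-1}q^{-m}-f(m)\le\min\{q^{h-m},q^{2(h-m)}\}
\le(\sigma/q)^{m-h},
\]
where the last step uses $q^{-2}\le\sigma/q\le q^{-1}$.
Lemma~\ref{lem:rank} with $h=1$ and Sec.~\ref{subsec:coupon} show that
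$E[q^{-R(t)}]=S_L(u)e^{-u}$. By (\ref{eq:small}), $n\Pr[D>t]\to\Lambda$,
and so $\Pr[T\le nt]\to e^{-\Lambda}$. This holds for every $\Lambda>0$,
and both distribution functions are monotone. Their uniform distance
therefore tends to $0$.

In the second case, $1/q\le\sigma/q\le1$. Then (\ref{eq:f}) and
(\ref{eq:small}) give $n\Pr[D>t]\to0$, so $\Pr[T\le nt]\to1$. Since
$\Lambda$ can be taken arbitrarily large, the uniform distance tends
to $1$.

\end{document}
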